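# DIMENSION-FREE GRADIENT COMPLEXITY OF VARIATIONAL INEQUALITIES WITH A CONVEX POTENTIAL AND A LIPSCHITZ QUASI-NONEXPANSIVE FIXED POINT CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be the Lipschitz continuous gradient of a convex function, and let $U$ be a quasi-nonexpansive mapping with Lipschitz constant $\Lambda\in[1,\infty]$. Suppose that some fixed point of $U$ within distance $R$ of the starting point solves the variational inequality for $A$. We determine, up to absolute constants and in the dimension-free oracle model, how many evaluations of $A$ are needed to bring the two residuals below prescribed tolerances, each at most $R/1000$. For a common tolerance $\varepsilon$, the answer is
$$\frac R\varepsilon+\sqrt{\min\{\Lambda-1,1\}}\;\frac{R^2}{\varepsilon^2}.$$
The lower bound holds for linear $A$, for randomized algorithms, and for any number of evaluations of $U$ that is fixed independently of the dimension. Thus, for a common tolerance and each fixed $\Lambda>1$, the inertial Mann-type Tseng algorithm of Tian and Xu has the optimal order. The order $R/\varepsilon$ is attainable exactly when $\Lambda-1=O(\varepsilon^2/R^2)$.

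**Keywords.** Variational inequality; Quasi-nonexpansive mapping; Tseng's extragradient method; Oracle complexity; Lower bound.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For a monotone and $L$-Lipschitz continuous operator $A:H\to H$, we write $VI(C,A)$ for the set of points $p\in C$ satisfying
$$\langle Ap,x-p\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Given also a quasi-nonexpansive mapping $U:H\to H$, we consider the problem
$$\text{find }p\in Fix(U)\cap VI(C,A).\tag{1.2}$$

In 2020, building on the method of Tseng [1], Tian and Xu [2] proposed the iteration
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\tau_nAw_n),\\ z_n=y_n-\tau_n(Ay_n-Aw_n),\\ x_{n+1}=(1-\beta_n)w_n+\beta_nUz_n.\end{cases}\tag{1.3}$$
Here $\gamma>0$, $l,\mu\in(0,1)$, and $\tau_n$ is the largest $\tau\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ with $\tau\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$. The sequence $\{\alpha_n\}\subset[0,\frac14]$ is non-decreasing, and $0<\beta\le\beta_n\le\frac12$. When (1.2) is solvable and $I-U$ is demiclosed at zero, they obtained weak convergence. In three of their five test problems, $A$ is the gradient of a convex function. The mapping $U$ is nonexpansive in two of these and only quasi-nonexpansive in the third. We ask how many evaluations of such an $A$ a better method could save, and how the saving depends on $U$.

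We measure accuracy by the residual
$$r(x)=\|x-P_C(x-L^{-1}Ax)\|,$$
and call $x$ an *$(\varepsilon,\delta)$-solution* if $r(x)\le\varepsilon$ and $\|x-Ux\|\le\delta$. Let $R$ bound the distance from the starting point to the solution set.

Much is known about the two parts of (1.2) separately. For a gradient $A$, the optimal cost of reaching $r(x)\le\varepsilon$ has order $\sqrt{R/\varepsilon}$; see Nemirovsky [3] and Lan, Ouyang and Zhang [4]. For a nonexpansive $U$, the optimal cost of reaching $\|x-Ux\|\le\delta$ has order $R/\delta$; see Lieder [5] and Park and Ryu [6]. Diakonikolas [7] studied Halpern-type methods for Lipschitz constants slightly above one.

For problems with two operators, Lan [8] introduced gradient sliding. In 2021, Lan and Ouyang [9] showed that adding a *monotone* Lipschitz operator to a gradient does not increase the order of the number of gradient evaluations needed for a small gap. Lower bounds for convex problems with several oracles were given by Woodworth and Srebro [10] and by Ouyang and Xu [11]. These results do not settle (1.2), since $I-U$ need not be monotone and each residual must be small on its own.

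In this paper, we find the cost of (1.2) for gradients of convex functions and every Lipschitz constant $\Lambda\in[1,\infty]$ of $U$. Put
$$\rho=\max\{\varepsilon,\delta\},\qquad \kappa=\min\Big\{1,\frac{(\Lambda-1)\rho}{\delta}\Big\},\qquad \Phi=\sqrt{\frac\rho\varepsilon}\left(\frac R\rho+\sqrt\kappa\,\frac{R^2}{\rho^2}\right).\tag{1.4}$$
For $\rho\le R/1000$, we prove that order $\Phi$ evaluations of $A$ are necessary and sufficient in the dimension-free model of Definition 2.2. A square-root dependence on a defect of monotonicity is familiar from weakly convex minimization [4, 12]. Here it appears although both the function and the solution set are convex. To our knowledge, the lower bound and the sharp dependence on $\Lambda$ are new. The matching algorithms combine known tools, which are credited where they are used.

Section 2 fixes the model and collects some lemmas. Section 3 proves the lower and upper bounds. Section 4 compares them with (1.3) and treats special cases, and Section 5 concludes.

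## 2. Preliminaries

Replacing $A$ by $A/L$, we assume from now on that $L=1$. We denote the normal cone of $C$ by $N_C$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

Recall that $U$ is quasi-nonexpansive if $Fix(U)\neq\emptyset$ and $\|Ux-p\|\le\|x-p\|$ for all $x\in H$ and $p\in Fix(U)$. This inequality is equivalent to
$$\langle x-Ux,x-p\rangle\ge\tfrac12\|x-Ux\|^2.\tag{2.1}$$
The function $r$ is $3$-Lipschitz continuous. If $y\in C$ and $\xi\in N_C(y)$, then $y=P_C(y+\xi)$. Together with monotonicity, this gives
$$r(y)\le\|Ay+\xi\|,\qquad\langle Ay+\xi,y-p\rangle\ge0,\quad\forall p\in VI(C,A).\tag{2.2}$$
If finitely many closed convex sets have a common point, then the fixed point set of the mean of their projections is their intersection.

**Definition 2.1.** The class $\mathcal P(R,\Lambda)$ consists of the problems $(H,C,A,U,x_1)$ such that

(i) $A=\nabla f$ is $1$-Lipschitz continuous and $f:H\to\mathbb R$ is convex;

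(ii) $U$ is quasi-nonexpansive and $\Lambda$-Lipschitz continuous, where $\Lambda=\infty$ imposes no continuity;

(iii) some $p\in Fix(U)\cap VI(C,A)$ satisfies $\|x_1-p\|\le R$.

**Definition 2.2.** An *algorithm* is given $H,x_1,R,\Lambda,\varepsilon,\delta$. It learns about the problem by *calls*, each of which evaluates $A$, $P_C$ or $U$ at one point of $H$. Each call, and the output, is an arbitrary measurable function of the earlier answers and of a random seed. The algorithm is *dimension-free* if its total number of calls is bounded by some function of $R,\Lambda,\varepsilon,\delta$ alone.

We write $N(R,\Lambda,\varepsilon,\delta)$ for the least $N$ such that some dimension-free algorithm makes at most $N$ calls to $A$ and returns an $(\varepsilon,\delta)$-solution with probability at least $\frac12$ on every problem of $\mathcal P(R,\Lambda)$.

The next lemma is the basic estimate of the hybrid proximal extragradient method of Solodov and Svaiter.

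**Lemma 2.3.** [13] *If $\lambda>0$ and $\|\lambda v+z-u\|\le s\|z-u\|$, then, for every $p$,*
$$\|u-\lambda v-p\|^2\le\|u-p\|^2-2\lambda\langle v,z-p\rangle-(1-s^2)\|z-u\|^2.$$

Indeed, the left side equals $\|u-p\|^2-2\lambda\langle v,z-p\rangle+\|\lambda v+z-u\|^2-\|z-u\|^2$.

**Lemma 2.4.** [5] *Let $S:H\to H$ be nonexpansive with a fixed point $\hat x$, and let $x^{k+1}=\frac1{k+2}x^0+\frac{k+1}{k+2}Sx^k$. Then $\|x^k-Sx^k\|\le2\|x^0-\hat x\|/(k+1)$.*

## 3. Main results

In this section, $\rho,\kappa,\Phi$ are given by (1.4), and $\rho\le R/1000$.

### 3.1. Lower bound

The hard problem consists of $M$ blocks of coordinates, each of which takes many calls to $A$ to traverse. The mapping $U$ discloses the entrance of a block only after half of the preceding block has been traversed, so the blocks cannot be treated in parallel. This disclosure is the only source of expansion in $U$. Long auxiliary chains of constraints make it redundant on $Fix(U)$, which keeps $U$ quasi-nonexpansive.

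The tridiagonal quadratic below is a weighted version of Nesterov's [14]. Sharing the links of a chain between oracles, and making links inactive near the origin, are ideas of [10].

**Construction 3.1.** Put
$$m=\frac R{1000\rho},\qquad a=300\rho,\qquad K=\big\lfloor\sqrt{\rho/\varepsilon}\big\rfloor.$$
Let $n,M,Q,d$ be positive integers with $n^2M\le m^2$. Put $q=1+\frac1{2n}$, $a_0=a$, and $a_i=a\sqrt n$ for $1\le i<2n$. Put $\omega_0=\omega_K=1$ and $\omega_k=K^{-1/2}$ for $0<k<K$. Then
$$\|\omega\|^2\le3,\qquad\sum_ia_i^2\le2a^2n^2,\qquad\sum_ia_i^{-2}\le3a^{-2}.\tag{3.1}$$

*The space.* The set $V$ consists of two kinds of nodes $v$, each with a weight $h_v$:

- *main nodes* $(j,i,k)$, where $0\le j<M$, $0\le i<2n$ and $0\le k\le K$, of weight $a_i\omega_k$;
- *auxiliary nodes* $[j,t]$, where $0\le j<M$ and $1\le t\le Q$, of weight $a/\sqrt Q$.

The main nodes with a given $(j,i)$ form a *segment*. The node $(j,0,0)$ is the *head* of block $j$.

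Let $H=\mathbb R^{V\times d}$ be the space of matrices with rows indexed by $V$, with the Frobenius inner product. Take $C=H$ and starting point $0$. For $x\in H$, let $x_v$ denote the first entry of row $v$, and put $g_v(x)=x_v/h_v$. Let $p\in H$ have first column $(h_v)_{v\in V}$ and all other columns zero.

*The operator $A$.* Define a symmetric matrix $B$ of order $K+1$ by
$$\langle B\xi,\xi\rangle=\frac1{4K}\sum_{k=1}^K\Big(\frac{\xi_k}{\omega_k}-\frac{\xi_{k-1}}{\omega_{k-1}}\Big)^2.$$
The operator $A$ applies $B$ to every segment of every column, and sets the auxiliary rows to zero.

*The mapping $U$.* For nodes $u,v$, put
$$D(u,v)=\{x\in H:1-g_v(x)\le q(1-g_u(x))\}.$$
The *link half-spaces* are $D((j,i,K),(j,i+1,0))$ for $0\le i\le2n-2$. They involve disjoint pairs of entries and no head. The *auxiliary half-spaces* are
$$\{x:g_{[j,1]}(x)\ge1\},\qquad D([j,t],[j,t+1])\quad(1\le t<Q),\qquad D([j,Q],(j,0,0)).$$
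Put $\varphi_0\equiv1$ and
$$\varphi_j(x)=\min\Big\{1,\ \frac4n\sum_{i=n}^{2n-1}g_{(j-1,i,0)}(x)-1\Big\},\quad1\le j<M.$$
The point $T_1x$ is obtained from $x$ by making the following changes simultaneously. Each linked pair of entries is projected onto the half-plane of its link, and each head entry $x_{(j,0,0)}$ is replaced by $\max\{x_{(j,0,0)},a\varphi_j(x)\}$.

Let $T_2$ be the mean of the projections onto all auxiliary half-spaces. With $\mathbb B=\{x:\|x\|\le2R\}$, set
$$T=\tfrac12(T_1+T_2),\qquad U=\Big(1-\frac\delta\rho\Big)I+\frac\delta\rho\,TP_{\mathbb B}.$$

The next three lemmas show that this problem is admissible, that approximate solutions reach the last block, and that information spreads slowly.

**Lemma 3.2.** *For every $x\in H$,*
$$\|x-T_1x\|\le2\|x-Tx\|.\tag{3.2}$$
*If $M=1$ or $\kappa n^2\ge4$, then the problem of Construction 3.1 belongs to $\mathcal P(R,\min\{\Lambda,2\})$.*

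*Proof.* The mapping $T_1$ changes only main entries, and the only main entries that $T_2$ changes are heads. Neither mapping decreases a head. Comparing entries gives (3.2).

Since $\omega_k^{-2}\le K$, we have $0\le B\le I$. Thus $A$ is the $1$-Lipschitz gradient of a convex quadratic function. Also $B\omega=0$, so $Ap=0$. By (3.1),
$$\|p\|^2\le6a^2n^2M+a^2M\le7a^2m^2\le R^2.$$

Let $D$ be the intersection of all link and auxiliary half-spaces. It contains $p$. For $z\in D$, the auxiliary constraints give $z_{(j,0,0)}\ge a$ for every $j$. As $\varphi_j\le1$, replacing a head entry of $x$ does not increase its distance from the corresponding entry of $z$. Hence $\|T_1x-z\|\le\|x-z\|$, and therefore
$$\|Tx-z\|\le\|x-z\|,\quad\forall x\in H,\ z\in D.\tag{3.3}$$
In particular, $D\subset Fix(T)$. Conversely, $Tx=x$ implies $T_1x=x$ by (3.2), and then $T_2x=x$, so $x\in D$.

If $x\notin\mathbb B$, then $\|TP_{\mathbb B}x-p\|\le\|P_{\mathbb B}x-p\|<\|x-p\|$. It follows that $Fix(U)=D\cap\mathbb B$. This set contains $p$, and (3.3) shows that $U$ is quasi-nonexpansive.

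If $M=1$, then $T_1$ is a metric projection, so $U$ is nonexpansive. In general, the Cauchy–Schwarz inequality gives, for $j\ge1$,
$$a^2|\varphi_j(x)-\varphi_j(x')|^2\le\frac{16}{n^2}\sum_{i=n}^{2n-1}|x_{(j-1,i,0)}-x'_{(j-1,i,0)}|^2.$$
Using $|\max\{s,t\}-\max\{s',t'\}|^2\le|s-s'|^2+|t-t'|^2$ at each head, we obtain
$$\|T_1x-T_1x'\|^2\le(1+16/n^2)\|x-x'\|^2.$$
So $T$ is $(1+4/n^2)$-Lipschitz continuous. If $\kappa n^2\ge4$, the Lipschitz constant of $U$ is at most $1+\kappa\delta/\rho\le\min\{\Lambda,2\}$. □

**Lemma 3.3.** *If $x$ is an $(\varepsilon,\delta)$-solution, then $g_{(M-1,n,0)}(P_{\mathbb B}x)\ge\frac12$.*

*Proof.* Put $y=P_{\mathbb B}x$. Then $\|Ay\|\le\|Ax\|\le\varepsilon$ and $\|x-Ty\|\le\rho$. If $x\ne y$, then $\|y\|=2R$, the vector $x-y$ is a positive multiple of $y$, and
$$\langle y,y-p\rangle\ge2R^2\ge\tfrac13\|y\|\|y-p\|.$$
Taking the component of $x-p$ along $y-p$ and using (3.3), we get
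$$\|y-p\|+\tfrac13\|x-y\|\le\|x-p\|\le\rho+\|y-p\|.$$
Thus $\|x-y\|\le3\rho$ in all cases. Hence $\|y-Ty\|\le4\rho$, and (3.2) gives $\|y-T_1y\|\le8\rho$.

Let $\nu_k=(k-K/2)\omega_k$. Then $\langle B\xi,\nu\rangle=(\xi_K-\xi_0)/(4K)$ and $\|\nu\|\le K$, so
$$|\xi_K-\xi_0|\le4K^2\|B\xi\|,\quad\forall\xi\in\mathbb R^{K+1}.\tag{3.4}$$

Suppose that $\varphi_j(y)=1$, as is the case for $j=0$. Put $e_i=1-g_{(j,i,0)}(y)$. Let $b_i$ be the norm of segment $(j,i)$ of the first column of $Ay$. Let $c_i$ be the distance from $y$ to the link half-space between segments $(j,i)$ and $(j,i+1)$. Then
$$e_0\le8\rho/a,\qquad\sum_ib_i^2\le\varepsilon^2,\qquad\sum_ic_i^2\le64\rho^2.$$
The affine function defining this link has a gradient of norm $(a_{i+1}^{-2}+q^2a_i^{-2})^{1/2}\le2/a_i$. With (3.4), this yields
$$e_{i+1}\le q\Big(e_i+\frac{4K^2b_i}{a_i}\Big)+\frac{2c_i}{a_i}.$$
We have $q^{2n}\le3$ and $K^2\varepsilon\le\rho$. By (3.1) and the Cauchy–Schwarz inequality,
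$$e_i\le3\Big(\frac{8\rho}a+(4\rho+16\rho)\frac{\sqrt3}a\Big)<\frac12,\quad0\le i<2n.$$
Consequently $\varphi_{j+1}(y)=1$ if $j+1<M$. The lemma follows by induction on $j$. □

Define the *level* of the main node $(j,i,k)$ to be $(jn+i)K+k$. For integers $s,t\ge0$, let $V_{s,t}$ consist of the main nodes of level at most $s$ and the auxiliary nodes $[j,t']$ with $t'\le t$ or $jnK\le s$. Given a subspace $G\subset\mathbb R^d$, put
$$H_{s,t}=\{x\in H:\text{row }v\text{ of }x\text{ lies in }G\text{ for every }v\notin V_{s,t}\}.$$
These subspaces increase with $s$ and $t$. Let $\eta=1/(4n+1)$, and let $\mathbf e$ be the first coordinate vector of $\mathbb R^d$.

**Lemma 3.4.** *Suppose that*
$$2R\|P_G\mathbf e\|\le\eta\min_vh_v.\tag{3.5}$$
*If $x\in H_{s,t}$, then*

(i) *$|g_v(P_{\mathbb B}x)|\le\eta$ for every $v\notin V_{s,t}$;*

(ii) *$Ax\in H_{s+1,t}$;*

(iii) *$Ux\in H_{s,t+1}$, provided that $t<Q$.*

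*Proof.* The point $y=P_{\mathbb B}x$ is a multiple of $x$. For $v\notin V_{s,t}$, its row $v$ lies in $G$ and has norm at most $2R$. Thus $|y_v|\le2R\|P_G\mathbf e\|$, which proves (i). Assertion (ii) holds because $B$ is tridiagonal.

For (iii), it suffices to show that $(Ty)_v=y_v$ for each $v\notin V_{s,t+1}$. Such a node is not of the form $[j,1]$. Moreover, if a link or auxiliary half-space involves $v$, then both of its nodes lie outside $V_{s,t}$. For links, this holds because the two nodes have equal levels. For auxiliary half-spaces, it follows from the definition of $V_{s,t}$ and from $t<Q$. Since $1+\eta=q(1-\eta)$, assertion (i) shows that $y$ belongs to every such half-space. So no projection changes $y_v$.

It remains to consider the replacement rule when $v$ is the head of block $j$. Then $jnK>s$, and in particular $j\ge1$. Every node appearing in $\varphi_j$ has level at least $jnK$. Since $\eta\le\frac15$, we get
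$$\varphi_j(y)\le4\eta-1\le-\eta\le g_v(y).$$
Hence the head is unchanged. □

**Theorem 3.5.** *Let $\Lambda\in[1,\infty]$, $\rho\le R/1000$ and $Q\in\mathbb N$. There is a finite-dimensional space $H$ with the following property. For every randomized algorithm that makes at most $Q$ calls in all, and fewer than $10^{-8}\Phi$ calls to $A$, there is a problem of $\mathcal P(R,\Lambda)$ in $H$ on which it returns an $(\varepsilon,\delta)$-solution with probability at most $\frac14$.*

*In this problem, $C=H$, $A$ is linear, and $U$ is continuous, so that $I-U$ is demiclosed at zero. If $\delta\le\varepsilon$, then $2A$ is an orthogonal projection.*

*Proof.* We proceed in three steps.

**Step 1.** Choice of the parameters.

If $\sqrt\kappa\,m<3$, take $M=1$ and $n=\lfloor m\rfloor$, so that $Mn\ge m/2$. Otherwise, take $n=\lceil2/\sqrt\kappa\rceil$ and $M=\lfloor m^2/n^2\rfloor$. Then $n\le3/\sqrt\kappa\le m$ and $Mn\ge m^2/(2n)\ge\sqrt\kappa\,m^2/6$. In both cases, Lemma 3.2 applies and $Mn\ge(m+\sqrt\kappa\,m^2)/8$. Since $K\ge\frac12\sqrt{\rho/\varepsilon}$, we obtain
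$$MnK\ge10^{-8}\Phi.\tag{3.6}$$
If $\delta\le\varepsilon$, then $K=1$, so $2B$ and $2A$ are orthogonal projections.

Let $W_1,\dots,W_{Q+1}$ be independent standard Gaussian elements of $H$, and let $G\subset\mathbb R^d$ be the span of all their rows. The law of $G$ is rotation invariant, so $\mathbb E\|P_G\mathbf e\|^2\le(Q+1)|V|/d$. By Markov's inequality, we can fix $d$ so large that (3.5) has probability at least $\frac34$.

**Step 2.** A random rotation.

Let $O$ be a Haar distributed orthogonal transformation of $H$. We run the algorithm on the admissible problem with operators $OAO^{-1}$ and $OUO^{-1}$. Fix the seed, ignore the calls to $P_C=I$, and regard the output as a last query that receives no answer.

We generate $O$ during the run, in the spirit of the reduction to block Krylov methods of Chewi et al. [15]. At each moment, $O$ has been defined on a subspace $Y$, initially $\{0\}$. The $k$th query $x$ is processed as follows.

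(a) If $x\notin OY$, normalize the component of $W_k$ orthogonal to $Y$ and add it to $Y$. Let $O$ map it to the normalized component of $x$ orthogonal to the previous space $OY$.

(b) Now $O^{-1}x$ is defined. If an answer is required, compute $b=AO^{-1}x$ or $b=UO^{-1}x$. If $b\notin Y$, normalize its component orthogonal to $Y$ and add it to $Y$. Let $O$ map this vector to a fresh uniform unit vector orthogonal to the previous space $OY$. Return $Ob$.

At the end, extend $O$ by a uniform isometry from $Y^\perp$ onto $(OY)^\perp$.

Conditionally on its restriction to $Y$, a Haar transformation is a uniform isometry from $Y^\perp$ onto $(OY)^\perp$. Each of (a) and (b) reveals the preimage or the image of one unit vector that is determined by the past. Each does so with the correct conditional law, because $W_k$ is independent of the past. By induction, $O$ and the run have the same joint law as when $O$ is drawn in advance.

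**Step 3.** The output fails whenever (3.5) holds.

We claim that $Y\subset H_{s,t}$ after $s$ calls to $A$ and $t$ calls to $U$. Operation (a) preserves this inclusion, since all rows of $W_k$ lie in $G$. For operation (b), the claim follows from Lemma 3.4(ii) and (iii).

Hence the output $x$ satisfies $O^{-1}x\in H_{s,Q}$, where $s<MnK$ by (3.6). The node $(M-1,n,0)$ has level $MnK$, so Lemma 3.4(i) gives
$$g_{(M-1,n,0)}(P_{\mathbb B}O^{-1}x)\le\eta<\tfrac12.$$
By Lemma 3.3, $x$ is not an $(\varepsilon,\delta)$-solution of the rotated problem. The success probability, averaged over the seed and $O$, is therefore at most $\frac14$. Some fixed $O$ gives the required problem. □

### 3.2. Upper bound

Let $\mathcal M$ be a maximal monotone operator on a Hilbert space $X$. A *backward step* with data $w,g\in X$ and length $\lambda>0$ is the computation of a pair $(z,b)$ such that
$$b\in\mathcal Mz,\qquad\|\lambda(g+b)+z-w\|\le\tfrac12\|z-w\|.\tag{3.7}$$
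The next lemma combines an accelerated scheme of the type used in [9, 16] with the accumulative regularization of [4, 17].

**Lemma 3.6.** *Let $0<\sigma\le\ell$, and let $\Psi:X\to\mathbb R$ be $\sigma$-strongly convex with an $\ell$-Lipschitz gradient. Given $u\in X$, one can find $z$ and $b\in\mathcal Mz$ with*
$$\|\nabla\Psi(z)+b\|\le\sigma\|z-u\|$$
*by $O(\sqrt{\ell/\sigma})$ evaluations of $\nabla\Psi$ and backward steps. The lengths of these steps have sum $O(1/\sigma)$.*

*Proof.* **Step 1.** We reduce the distance to the zero $z^*$ of $\nabla\Psi+\mathcal M$.

Put $\bar z_0=w_0=u$, $t_k=2/(k+1)$ and $\lambda_k=k/(4\ell)$. For $k\ge1$, let
$$g_k=\nabla\Psi((1-t_k)\bar z_{k-1}+t_kw_{k-1}).$$
Obtain $(z_k,b_k)$ by a backward step with data $w_{k-1},g_k$ and length $\lambda_k$, and set
$$w_k=w_{k-1}-\lambda_k(g_k+b_k),\qquad\bar z_k=(1-t_k)\bar z_{k-1}+t_kz_k.$$
Let $E(z)=\Psi(z)-\Psi(z^*)-\langle\nabla\Psi(z^*),z-z^*\rangle$. Convexity and smoothness of $E$ give
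$$E(\bar z_k)\le(1-t_k)E(\bar z_{k-1})+t_k\langle g_k-\nabla\Psi(z^*),z_k-z^*\rangle+\frac{\ell t_k^2}2\|z_k-w_{k-1}\|^2.$$
By monotonicity of $\mathcal M$, the inner product is at most $\langle g_k+b_k,z_k-z^*\rangle$. Multiply by $2\lambda_k/t_k$ and apply Lemma 2.3. Since $\ell\lambda_kt_k\le\frac34$, the quantity
$$\frac{k(k+1)}{4\ell}E(\bar z_k)+\|w_k-z^*\|^2$$
is non-increasing. As $E(z)\ge\frac\sigma2\|z-z^*\|^2$, we get
$$\|\bar z_k-z^*\|^2\le\frac{8\ell}{\sigma k^2}\|u-z^*\|^2.$$
Thus $\lceil600\sqrt{\ell/\sigma}\rceil$ steps, of total length $O(1/\sigma)$, multiply the distance by at most $\chi=1/200$.

**Step 2.** We pass from distances to residuals.

Let $S$ be the least positive integer with $2^S\sigma\ge\ell$. Put $\Psi_0=\Psi$ and $u_0=u$, and denote the zero of $\nabla\Psi_s+\mathcal M$ by $z_s^*$. For $0\le s<S$, use Step 1 to find $u_{s+1}$ with $\|u_{s+1}-z_s^*\|\le\chi\|u_s-z_s^*\|$, and put
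$$\Psi_{s+1}=\Psi_s+2^{s-1}\sigma\|\cdot-u_{s+1}\|^2.$$
Each $\Psi_s$ is $2^s\sigma$-strongly convex with a $3\ell$-Lipschitz gradient. So the costs and the total lengths of these stages are bounded by geometric series, with sums $O(\sqrt{\ell/\sigma})$ and $O(1/\sigma)$.

Monotonicity gives $\langle u_{s+1}-z^*_{s+1},z^*_{s+1}-z_s^*\rangle\ge0$, whence $\|u_{s+1}-z_{s+1}^*\|\le\|u_{s+1}-z_s^*\|$. With $\Delta=\|u-z_0^*\|$, it follows that
$$\|u_s-z_s^*\|\le\chi^s\Delta,\qquad\|u_{s+1}-u_s\|\le2\chi^s\Delta.$$

Finally, obtain $(z,b)$ by a backward step with data $u_S,\nabla\Psi_S(u_S)$ and length $\lambda=1/(12\ell)$. The vector $v=\nabla\Psi_S(z)+b$ satisfies $\|\lambda v+z-u_S\|\le\frac34\|z-u_S\|$. Lemma 2.3 with $p=z_S^*$ gives $\|z-u_S\|\le2\chi^S\Delta$. Hence
$$\|v\|\le42\ell\chi^S\Delta\le84\chi\sigma\Delta,\qquad\|z-u_s\|\le4\chi^s\Delta.$$
Therefore
$$\|\nabla\Psi(z)+b\|\le\|v\|+\sum_{s=1}^S2^{s-1}\sigma\|z-u_s\|\le92\chi\sigma\Delta\le\frac{\sigma\Delta}2.$$
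Strong monotonicity now gives $\|z-z_0^*\|\le\Delta/2$. So $\|z-u\|\ge\Delta/2$, and the lemma follows. □

Suppose first that $\kappa<1$, which implies $\Lambda<2$. Put $\theta=\varepsilon/\delta$. On $X=H\times H$, define the maximal monotone operator
$$\mathcal M(x,y)=\{\theta(\Lambda x-Ux)\}\times N_C(y).\tag{3.8}$$

**Lemma 3.7.** *A backward step of length $\lambda$ for (3.8) can be made with one projection onto $C$, $O(1+\lambda\theta)$ calls to $U$, and no call to $A$.*

*Proof.* Write $w=(w',w'')$ and $g=(g',g'')$. The point $y=P_C(w''-\lambda g'')$ and the normal vector $(w''-\lambda g''-y)/\lambda$ make the second component of the error in (3.7) vanish. With $\tau=\lambda\theta\Lambda$, the first component is
$$e(x)=(1+\tau)(x-Sx),\qquad\text{where }Sx=\frac{w'-\lambda g'+\lambda\theta Ux}{1+\tau}.$$
The mapping $S$ is a contraction with ratio $\tau/(1+\tau)$. Its fixed point $\hat x$ therefore satisfies $\|x-\hat x\|\le\|e(x)\|$ for all $x$. Starting from $w'$, make $\lceil6(1+\tau)\rceil$ iterations of Lemma 2.4. The resulting point $x$ satisfies
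$$\|e(x)\|\le\tfrac13\|w'-\hat x\|\le\tfrac13\big(\|w'-x\|+\|e(x)\|\big).$$
Thus $\|e(x)\|\le\frac12\|x-w'\|$. □

**Algorithm 3.8** (for $\kappa<1$).

**Initialization:** Put $\sigma=\frac\varepsilon\rho\max\{\kappa,\rho^2/R^2\}$ and $u=(x_1,x_1)$.

**Step 1:** Apply Lemma 3.6 at $u$ to the operator (3.8) and to the function
$$\Psi(z)=f(y)+\tfrac12\|x-y\|^2-\tfrac12\theta(\Lambda-1)\|x\|^2+\sigma\|z-u\|^2,\qquad z=(x,y),$$
with $\ell=5$. Let $z=(x,y)$ and $b$ be the result.

**Step 2:** If $x$ is an $(\varepsilon,\delta)$-solution, return it. Otherwise, put $v=\nabla\Psi(z)+b-2\sigma(z-u)$, replace $u$ by $u-v/(2\sigma)$, and go to Step 1.

Lemma 3.6 applies here because $\theta(\Lambda-1)=\kappa\varepsilon/\rho\le\sigma\le1$.

For $\kappa=1$, we use no continuity of $U$. We handle $U$ by the hybrid projection step of Haugazeau [18] and of Nakajo and Takahashi [19].

**Algorithm 3.9** (for $\kappa=1$).

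**Initialization:** Put $\sigma=\varepsilon/\rho$ and $u=x_1$.

**Step 1:** Apply Lemma 3.6 at $u$ to $\mathcal M=N_C$ and $\Psi=f+\sigma\|\cdot-u\|^2$, with $\ell=3$. Let $(y,b)$ be the result, and put $v=Ay+b$. If $\|y-u\|>\rho/12$, replace $u$ by $u-v/(2\sigma)$ and repeat Step 1.

**Step 2:** Put $x^0=y$. While $\|x^k-Ux^k\|>\delta$, compute $x^{k+1}=P_{C_k\cap Q_k}y$, where
$$C_k=\{w:\|Ux^k-w\|\le\|x^k-w\|\},\qquad Q_k=\{w:\langle w-x^k,y-x^k\rangle\le0\}.$$

**Step 3:** Let $x=x^k$ be the last point of Step 2. If $\|x-y\|<\rho/4$, return $x$. Otherwise, replace $u$ by $P_{Q_k}u$ and go to Step 1.

**Theorem 3.10.** *Let $\Lambda\in[1,\infty]$ and $\rho\le R/1000$. On every problem of $\mathcal P(R,\Lambda)$, Algorithm 3.8 (if $\kappa<1$) or Algorithm 3.9 (if $\kappa=1$) returns an $(\varepsilon,\delta)$-solution. It makes $O(\Phi)$ calls to $A$ and $P_C$, and $O(\Phi+R^2/\delta^2)$ calls to $U$. Consequently, for an absolute constant $c$,*
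$$10^{-8}\,\Phi\le N(R,\Lambda,\varepsilon,\delta)\le c\,\Phi.$$

*Proof.* Let $p$ be as in Definition 2.1. By a *round* we mean one execution of Step 1 together with the steps that follow it before Step 1 is executed again.

**Case 1:** $\kappa<1$. For some $\xi\in N_C(y)$, we have
$$v=\big(x-y+\theta(x-Ux),\ Ay+\xi+y-x\big).\tag{3.9}$$
With $\mathbf p=(p,p)$, inequalities (2.1) and (2.2) give
$$\langle v,z-\mathbf p\rangle\ge J:=\|x-y\|^2+\tfrac\theta2\|x-Ux\|^2.$$

We claim that the algorithm stops if $\|v\|\le\varepsilon/10$ and $J\le\varepsilon\rho/200$. If $\rho=\delta$, the bound on $J$ gives $\theta\|x-Ux\|\le\varepsilon/10$. If $\rho=\varepsilon$, it gives $\|x-y\|\le\varepsilon/10$. In either case, the first component of (3.9) shows that both quantities are at most $\varepsilon/5$. Hence $\|x-Ux\|\le\delta$, and
$$r(x)\le\|Ay+\xi\|+3\|x-y\|\le\|v\|+4\|x-y\|\le\varepsilon.$$
This proves the claim.

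By Lemma 3.6, $\|v+2\sigma(z-u)\|\le\sigma\|z-u\|$, and so $\|v\|\le3\sigma\|z-u\|$. By Lemma 2.3 and the claim, each round that does not stop decreases $\|u-\mathbf p\|^2$ by at least
$$\frac J\sigma+\frac{\|v\|^2}{12\sigma^2}\ge\min\Big\{\frac{\varepsilon\rho}{200\sigma},\frac{\varepsilon^2}{1200\sigma^2}\Big\}\ge\frac{\varepsilon\rho}{1200\sigma}.$$
The last inequality uses $\sigma\le\varepsilon/\rho$. Initially $\|u-\mathbf p\|^2\le2R^2$, and $\sigma R^2\ge\varepsilon\rho$. So there are $O(\sigma R^2/(\varepsilon\rho))$ rounds.

By Lemmas 3.6 and 3.7, a round makes $O(\sigma^{-1/2})$ calls to $A$ and $P_C$, and $O(\sigma^{-1/2}+\theta/\sigma)$ calls to $U$. The stated totals follow from
$$\frac{\sqrt\sigma R^2}{\varepsilon\rho}\le\Phi,\qquad\frac{\theta R^2}{\varepsilon\rho}\le\frac{R^2}{\delta^2}.$$

**Case 2:** $\kappa=1$. In Step 2, quasi-nonexpansiveness gives $Fix(U)\subset C_k$. The characterization of the projection then gives $Fix(U)\subset Q_k$ by induction, so $\|x^k-y\|\le\|p-y\|$. Since $x^{k+1}\in C_k\cap Q_k$,
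$$\|x^{k+1}-y\|^2\ge\|x^k-y\|^2+\|x^{k+1}-x^k\|^2\ge\|x^k-y\|^2+\delta^2/4.$$
Thus Step 2 ends after at most $1+4\|x-y\|^2/\delta^2$ calls to $U$. Moreover, either $x=y$ or $\|x-y\|\ge\delta/2$.

Whenever Step 2 is entered, $r(y)\le\|v\|\le3\sigma\|y-u\|\le\varepsilon/4$. Suppose that $x$ is returned. If $\rho=\delta$, then $x=y$. If $\rho=\varepsilon$, then $r(x)\le r(y)+3\|x-y\|\le\varepsilon$. In both cases, $x$ is an $(\varepsilon,\delta)$-solution.

By Lemma 2.3, an update in Step 1 decreases $\|u-p\|^2$ by at least $\rho^2/192$. At an update in Step 3,
$$\operatorname{dist}(u,Q_k)\ge\|x-y\|-\rho/12\ge\tfrac23\|x-y\|,$$
so the decrease is at least $\frac49\|x-y\|^2\ge\rho^2/36$. Hence there are $O(R^2/\rho^2)$ rounds, each with $O(\sqrt{\rho/\varepsilon})$ calls to $A$ and $P_C$. The sum of $\|x-y\|^2$ over all executions of Step 2 is $O(R^2)$, so there are $O(R^2/\delta^2)$ calls to $U$.

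Both algorithms are dimension-free. The lower bound on $N$ is Theorem 3.5. □

## 4. Examples and comparisons

We first extract a rate from the convergence proof in [2].

**Proposition 4.1.** *Let $A$ be monotone and $1$-Lipschitz continuous, let $U$ be quasi-nonexpansive, and let $p$ solve (1.2) with $\|x_1-p\|\le R$. If $x_0=x_1$, then the iteration (1.3) satisfies*
$$\sum_{n\ge1}\big(r(z_n)^2+\|z_n-Uz_n\|^2\big)\le cR^2,$$
*where $c$ depends only on $\beta,\gamma,l,\mu$.*

*Proof.* Lemma 3.4 of [2] states that $\|z_n-p\|^2\le\|w_n-p\|^2-(1-\mu^2)\|w_n-y_n\|^2$. Since $\beta\le\beta_n\le\frac12$, it follows that
$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-\|x_{n+1}-w_n\|^2-\beta(1-\mu^2)\|w_n-y_n\|^2.$$
Put $\Gamma_n=\|x_n-p\|^2-\alpha_n\|x_{n-1}-p\|^2+2\alpha_n\|x_n-x_{n-1}\|^2$. Expanding $w_n$ as in [2, (3.7)–(3.8)], and keeping the last term above, gives
$$\Gamma_{n+1}\le\Gamma_n-\tfrac14\|x_{n+1}-x_n\|^2-\beta(1-\mu^2)\|w_n-y_n\|^2.$$
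From $\Gamma_n\le\Gamma_1\le R^2$, induction gives $\|x_n-p\|^2\le\frac43R^2$. Hence $\Gamma_n\ge-\frac13R^2$, and the subtracted terms have sum at most $\frac43R^2$.

Now $\|z_n-y_n\|\le\|w_n-y_n\|$, $\tau_n\ge\min\{\gamma,\mu l\}$, and $(w_n-z_n)/\tau_n\in Ay_n+N_C(y_n)$. By (2.2) and the definition of $x_{n+1}$,
$$r(z_n)\le(3+2/\tau_n)\|w_n-y_n\|,$$
$$\|z_n-Uz_n\|\le2\|w_n-y_n\|+\beta^{-1}\big(\|x_{n+1}-x_n\|+\|x_n-x_{n-1}\|\big).$$
Squaring and summing completes the proof. □

For fixed parameters, each line search has a bounded number of trials. So, for $\varepsilon\le R$, the iteration (1.3) with a residual test at $z_n$ finds an $(\varepsilon,\varepsilon)$-solution in $O(R^2/\varepsilon^2)$ calls, with a constant depending on those parameters.

**Example 4.2.** Let $\delta=\varepsilon\le R/1000$. Theorem 3.10 gives Table 1.

TABLE 1. Optimal number of evaluations of $A$ for a common tolerance

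| Lipschitz constant of $U$ | Order of $N(R,\Lambda,\varepsilon,\varepsilon)$ |
|---|---|
| $1\le\Lambda\le1+(\varepsilon/R)^2$ | $R/\varepsilon$ |
| $\Lambda=1+(\varepsilon/R)^s$, $0\le s\le2$ | $(R/\varepsilon)^{2-s/2}$ |
| $2\le\Lambda\le\infty$ | $(R/\varepsilon)^2$ |

Every exponent between $1$ and $2$ occurs. For each fixed $\Lambda>1$, no dimension-free algorithm improves on the order $R^2/\varepsilon^2$ of (1.3) as $\varepsilon\to0$, even for linear symmetric $A$. When $\Lambda$ is close to $1$, Algorithm 3.8 has a smaller bound on the calls to $A$ and still makes only $O(R^2/\varepsilon^2)$ calls to $U$.

**Example 4.3.** Let $\varepsilon\le\delta\le R/1000$. The optimal order is $R(\varepsilon\delta)^{-1/2}$ for nonexpansive $U$, and $R^2\varepsilon^{-1/2}\delta^{-3/2}$ for general quasi-nonexpansive $U$.

Now let $\delta\le\varepsilon\le R/1000$. For nonexpansive $U$, the order is $R/\varepsilon$, however small $\delta$ is. For any $\Lambda>1$, it becomes $R^2/\varepsilon^2$ as soon as $\delta\le(\Lambda-1)\varepsilon$.

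Tseng's method was designed to save projections. When $\delta\le\varepsilon$, their number obeys the same law.

**Corollary 4.4.** *Let $\delta\le\varepsilon\le R/1000$. For dimension-free algorithms that succeed with probability at least $\frac12$ on $\mathcal P(R,\Lambda)$, the optimal number of projections onto $C$ has order $R/\varepsilon+\sqrt\kappa\,R^2/\varepsilon^2$. The lower bound holds already when $A=0$ and $C$ is a linear subspace.*

*Proof.* The upper bound is part of Theorem 3.10. Let $(A,U)$ be a problem from Theorem 3.5, and put $C'=\ker A$. Then $P_{C'}=I-2A$, and the residual for the zero operator on $C'$ is $2\|Ax\|$. An algorithm for the data $(C',0,U)$ therefore solves the original problem, with one call to $A$ for each projection. Theorem 3.5 gives the lower bound. □

## 5. Conclusion

For variational inequalities with a smooth convex potential and a quasi-nonexpansive fixed point constraint, we determined the dimension-free number of gradient evaluations up to absolute constants. The result covers all Lipschitz constants of the mapping and all tolerances up to $R/1000$. For a common tolerance, the order attained by the algorithm of Tian and Xu can be improved only when the Lipschitz constant tends to one, and (1.4) gives the exact gain.

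The hard problems have large dimension, so the result does not determine the complexity in a fixed small dimension. The upper bound $O(\Phi)$ requires $A$ to be a gradient, and we do not claim that our bound on the number of calls to $U$ is optimal.
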